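# Verifying Causal Structure from Overlapping Variable Sets, One Confounder at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrative causal analysis takes datasets over overlapping variable sets as given and describes the causal models that fit them. We ask which variable sets should be measured so that only a given hypothesis fits. Our models are maximal ancestral graphs (MAGs) without selection bias, and conditional independencies are known without error.

We prove a local-to-global theorem for every MAG $G$. Suppose a collection of variable sets detects any single hidden confounder added between non-adjacent variables of any MAG Markov equivalent to $G$. Enlarge each set by the Markov blankets of its members, and add the two-step blanket of each variable. The resulting collection distinguishes $G$ from all non-equivalent MAGs.

For blankets of size at most $\Delta$ and datasets of at most $k$ variables, with $k\ge\Delta+2$ fixed, this determines the least number of datasets for each individual $G$ up to a constant factor. It also gives a polynomial-time algorithm that comes within a factor $O(\log n)$ of that number, where $n$ is the number of variables.

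If the graph of Markov blankets also has bounded treewidth and $k$ is a large enough constant, the optimum is $\Theta(n+t^2)$. Here $t$ counts the variables that are childless in some equivalent MAG. Finally, we allow unbounded blankets and bound only the size of each district together with its parents (for a DAG, the in-degree). The worst-case optimum is then $\Theta(n(t+\log n))$.

# 1 Introduction

## 1.1 Motivation

A large system is rarely measured all at once. Each study records a few variables, and most pairs of variables never appear in the same dataset. Triantafillou [15] showed that causal reasoning can nevertheless establish or exclude an edge between such a pair. In the experiments of that thesis, the integrated result often came close to the structure that one complete dataset would have given.

When are small studies exactly as informative as the complete study, and how many of them does this take? The difficulty is the number of rival explanations. A rival may reverse edges, add confounders, or reroute an edge through variables that were never measured with its endpoints. It may also combine many such changes so that they conceal one another. For this reason [15] searches the space of rivals with a SAT solver.

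We show that, for the purpose of choosing studies, it suffices to consider rivals that differ from an equivalent form of the hypothesis by **one hidden confounder**. A design that refutes these refutes all others after a local enlargement (Theorem 3.3.1). For bounded Markov blankets and bounded study size, study design thus becomes a set cover problem of polynomial size (Theorem 3.4.2). Section 4 evaluates the optimum for two classes of sparse structures.

Our designs are built for a hypothesis. If the data agree with it, they establish its whole Markov equivalence class, and otherwise they refute it. We do not address the search for a hypothesis. Sparsity is only ever required of the hypothesis, never of its rivals.

## 1.2 Related Work

Danks [3] studied learning from overlapping variable sets. ION [14] lists the consistent equivalence classes, cSAT+ [15] summarizes them in a Pairwise Causal Graph, and COmbINE [16] adds interventions. Schkoda et al. [11] infer the relation between two variables from two datasets that each omit one of them. These methods do not choose the variable sets.

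Mayo-Wilson [8] examines what is lost when all subsets of a given size are measured, and Kocaoglu [6] characterizes equivalence under all tests of low order. Zhang, Shiragur and Uhler [20] test whether an unknown DAG lies in a given equivalence class, using a separate test for every missing edge. In these settings every pair is measured together. Decomposition methods [13, 19] use fewer subsets, but take a correct decomposition or superstructure as input.

Our main theorem resembles Chickering's theorem [2] that nested DAG models are joined by single-edge steps. Here latent variables are allowed, and the rival need not be nested with the hypothesis.

We borrow three ideas. Kannan, Mathieu and Zhou [5] use greedy set cover to verify a graph from distance queries. Our terminal variables are the removable variables of Akbari et al. [1], who also use their locality and small blankets. The ordering in Lemma 4.3.3 adapts the largest-first principle of register allocation [12].

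# 2 Maximal Ancestral Graphs

This section collects known facts, mainly from [9, 10].

## 2.1 Basic Definitions

A *mixed graph* has directed and bi-directed edges and no directed cycle. We write $\mathrm{An}$, $\mathrm{De}$ and $\mathrm{Ch}$ for ancestors, descendants and children. Every vertex is its own ancestor and descendant. A *sink* has no children. A set is *ancestral* if it contains its ancestors, and $G[W]$ is the subgraph induced by $W$.

An interior vertex of a path or walk is a *collider* if both incident edges point into it. On a *collider path* every interior vertex is a collider. The *augmented graph* $G^a$ is the undirected graph that joins the ends of every collider path, including single edges. The neighbours of $x$ in $G^a$ form its *Markov blanket* $\mathrm{Mb}_G(x)$.

## 2.2 M-Separation

A path between two vertices outside $Z$ is *m-connecting* given $Z$ if its non-colliders lie outside $Z$ and its colliders lie in $\mathrm{An}(Z)$. We write $X\perp Y\mid Z$ if there is no such path between a vertex of $X$ and a vertex of $Y$. A walk, which may repeat vertices and edges, is *open* given $Z$ if its colliders lie in $Z$ and its non-colliders lie outside $Z$.

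**Proposition 2.2.1** [7, 9, 10]. *For disjoint sets $X,Y,Z$ in a mixed graph $G$, the following are equivalent.*

1. *$X\perp Y\mid Z$.*
2. *No walk from $X$ to $Y$ is open given $Z$.*
3. *$Z$ separates $X$ from $Y$ in $(G[\mathrm{An}(X\cup Y\cup Z)])^a$.*

Thus separation in $(G[A])^a$, for any ancestral $A\supseteq X\cup Y\cup Z$, implies m-separation. Also, two vertices are non-adjacent in $G^a$ exactly when the set of all other vertices m-separates them. So $G^a$ depends only on the m-separations of $G$.

A mixed graph is a *MAG* if no bi-directed edge joins a vertex to one of its ancestors, and every non-adjacent pair is m-separated by some set. For non-adjacent $x,y$ in a MAG, let $\mathrm{Sep}_G(x,y)$ be the set of neighbours of $x$ in $(G[\mathrm{An}(\{x,y\})])^a$. By Proposition 2.2.1 this set omits $y$, and

$$x\perp y\mid \mathrm{Sep}_G(x,y),\qquad \mathrm{Sep}_G(x,y)\subseteq \mathrm{Mb}_G(x)\cap\mathrm{An}(\{x,y\}).\tag{1}$$

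## 2.3 Marginalization

For a mixed graph $G$ and a vertex set $W$, there is a MAG $G_W$ over $W$ with the same m-separations and ancestor relations within $W$ [10]. (If $G$ is not a MAG, first replace each bi-directed edge by a latent common parent.) Two vertices are adjacent in $G_W$ exactly when no subset of $W$ separates them. The edge is $x\to y$ if $x\in\mathrm{An}_G(y)$, and it is bi-directed if neither end is an ancestor of the other.

## 2.4 Markov Equivalence

Two MAGs are *equivalent* if they have the same m-separations. The following observation also underlies the soundness proof in [15].

**Lemma 2.4.1.** *Two MAGs over the same vertices are equivalent if every pair that is non-adjacent in either of them is m-separated in both by a common set.*

**Proof.** The graphs have the same adjacencies. By the Spirtes–Richardson criterion [21, Proposition 1], it remains to compare colliders on unshielded triples and on shared discriminating paths. In both cases the vertex concerned lies in every set separating the endpoints if it is a non-collider, and in none if it is a collider. The common set therefore gives it the same status in both graphs. ∎

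# 3 Algorithm *Find Identifying Design*

## 3.1 Problem Definition

Fix a MAG $G$ over a set $V$ of $n\ge2$ variables. As in [15], all datasets come from one distribution that is faithful to some MAG over $V$. A dataset over $S$ reveals the m-separations within $S$.

**Definition 3.1.1.** A *design* is a collection $\mathcal S$ of subsets of $V$. Two graphs *agree* on $S$ if they have the same m-separations within $S$. A design *identifies* $G$ if every MAG over $V$ that agrees with $G$ on all its members is equivalent to $G$.

For such a design, the Pairwise Causal Graph of [15] has no dashed edges and equals the partial ancestral graph of $G$.

**Problem 1 (Find Identifying Design).** *Given $G$ and $k$, identify $G$ with as few sets of size at most $k$ as possible.*

We denote the minimum by $\mathrm{opt}_k(G)$.

## 3.2 Preliminaries

Write $N(x)=\mathrm{Mb}_G(x)$ and $N[x]=N(x)\cup\{x\}$. Put $N[S]=\bigcup_{x\in S}N[x]$ and $N^2[x]=N[N[x]]$. Distances are measured in $G^a$.

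**Definition 3.2.1.** A *placement* is a triple $(G',u,v)$, where $G'$ is a MAG equivalent to $G$ and $u,v$ are non-adjacent. A set $S$ *detects* the placement if the mixed graph $G'+(u\leftrightarrow v)$ disagrees with $G$ on $S$. It *covers* the placement if one of the following holds.

- **(a)** One of $u,v$ lies in $S$ and the other lies in $\mathrm{An}_{G'}(S)$.
- **(b)** Neither lies in $S$, and $G$ has an m-separation $a\perp b\mid Z$ within $S$ such that, in $G'$,
$$u\in\mathrm{An}(Z\cup\{a\}),\quad u\not\perp a\mid Z,\qquad v\in\mathrm{An}(Z\cup\{b\}),\quad v\not\perp b\mid Z.$$

One small set may cover placements at many pairs. For example, a marginal independence $a\perp b$ covers every confounder between an ancestor of $a$ and an ancestor of $b$.

**Lemma 3.2.2.** *A set that detects a placement covers it.*

**Proof.** Adding an edge cannot create an m-separation. So some $a\perp b\mid Z$ within $S$ holds in $G'$ and fails in $G'+(u\leftrightarrow v)$. An m-connecting path must use the new edge, because ancestor relations are unchanged. Name its ends so that it visits $a,u,v,b$ in this order.

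Follow the path from $u$ towards $a$. It is directed until it reaches $a$ or a collider, so $u\in\mathrm{An}(Z\cup\{a\})$. Likewise $v\in\mathrm{An}(Z\cup\{b\})$. If $u$ or $v$ lies in $S$, this gives (a). Otherwise the subpaths on the two sides of the new edge give (b). ∎

**Definition 3.2.3.** The *thickening* $\mathcal S^+$ of a design $\mathcal S$ consists of the following sets.

- **(T1)** $N[x]\cup\{y\}$, whenever $y\in N^2[x]$ or $x,y$ lie in a common member of $\mathcal S$.
- **(T2)** $(S\setminus\{y\})\cup\{w\}$, for $S\in\mathcal S$, $y\in S$ and $w\in N[S]$.

Taking $w=y$ shows that $\mathcal S^+$ contains every nonempty member of $\mathcal S$.

## 3.3 Reduction to a Single Confounder

**Theorem 3.3.1.** *Let $G$ be any MAG and $\mathcal S$ any design.*

1. *If $\mathcal S$ identifies $G$, then every placement is detected, and hence covered, by a member of $\mathcal S$.*
2. *If every placement is covered by a member of $\mathcal S$, then $\mathcal S^+$ identifies $G$. Hence so does $\{N[S]:S\in\mathcal S\}\cup\{N^2[x]:x\in V\}$.*

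For part 2 we must extract an uncovered placement from an arbitrary rival $M$. The next lemma supplies its graph. The *shadow* of $M$ has the adjacencies of $G$, oriented by the ancestor relations of $M$. An edge becomes $x\to y$ if $x\in\mathrm{An}_M(y)$, and it becomes bi-directed if neither end is an ancestor of the other in $M$.

**Lemma 3.3.2.** *If a MAG $M$ agrees with $G$ on all sets $N[x]\cup\{y\}$ with $y\in N^2[x]$, then its shadow $G'$ is a MAG equivalent to $G$.*

**Proof.** Every ancestor relation of $G'$ holds in $M$. So $G'$ has no directed cycle and no bi-directed edge between a vertex and its ancestor.

Let $S$ be one of the stated sets. Vertices of $S$ that are adjacent in $G$ cannot be separated within $S$, so they are adjacent in $M_S$. Both $M_S$ and $G'$ are oriented by ancestry in $M$. Hence

$$G'[S]\text{ is a subgraph of }M_S,\text{ with the same marks.}\tag{2}$$

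We first show that every collider path of $G'$ starting at $x$ stays in $N[x]$. Otherwise, stop it at its first vertex $w\notin N[x]$. Then $w\in N^2[x]$. By (2), the path m-connects $x$ and $w$ given $N(x)$ in the marginal of $M$ over $N[x]\cup\{w\}$. But $x\perp w\mid N(x)$ in $G$, a contradiction.

Now let $x,y$ be non-adjacent. If $y\notin N(x)$, then $N(x)$ separates them in both $G^a$ and $(G')^a$, and so m-separates them in both graphs.

If $y\in N(x)$, put $S=N[x]$ and $A=\mathrm{An}_M(\{x,y\})$. By (1) applied to $G$, the pair is non-adjacent in $M_S$. The set $Z=\mathrm{Sep}_{M_S}(x,y)\subseteq A$ separates it in $M$, and therefore in $G$. Any collider path from $x$ in $G'[A]$ stays in $S$. By (2) it is a collider path of $M_S[A\cap S]$, so it ends in $Z$. Thus $Z$ separates $x$ from $y$ in $(G'[A])^a$. Since $A$ is ancestral in $G'$, we get $x\perp y\mid Z$ in $G'$.

Every non-adjacent pair therefore has a common separating set. So $G'$ is a MAG, and Lemma 2.4.1 applies. ∎

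**Proof of Theorem 3.3.1.** For part 1, the graph $G'+(u\leftrightarrow v)$ has the m-separations of a MAG in which $u,v$ are adjacent. That MAG is not equivalent to $G$, so it disagrees with $G$ on some member of $\mathcal S$. Lemma 3.2.2 gives the covering.

For part 2, let a MAG $M$ agree with $G$ on every member of $\mathcal S^+$, and let $G'$ be its shadow. Call an edge of $M$ *old* if its ends are adjacent in $G$, and *new* otherwise. An old edge has the same marks in $M$ and $G'$. An *old path* is a directed path of $M$ consisting of old edges, possibly of length zero.

By (1) and (T1), a pair at distance at most two that is non-adjacent in $G$ is also separated in $M$. So the ends of a new edge are at distance at least three.

*Step 1. If $M$ has no new edge, then $M=G'$.*

In this case $M$ is a subgraph of $G'$, so $\mathrm{Mb}_M(x)\subseteq N(x)$ for every $x$. Suppose $x,y$ were adjacent in $G$ but not in $M$. By (1), $M$ would separate them within $N[x]$, where it agrees with $G$. This is impossible.

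By Lemma 3.3.2, it remains to show that $M$ has no new edge.

*Step 2. If a new edge joins $x$ and $x'$, and an old path leads from $x'$ to $s$, then $N[x]\cup\{s\}$ is not a set of type (T1).*

Suppose it is. Let $w$ be the first vertex of the path in $N^2[x]\cup\{s\}$. Then $N[x]\cup\{w\}$ is of type (T1). The path starts at distance at least three from $x$, and each old edge changes this distance by at most one. So the path avoids $N[x]$ up to and including $w$.

The new edge followed by this part of the path has no collider. It therefore m-connects $x$ and $w$ given $N(x)$ in $M$. But $x\perp w\mid N(x)$ in $G$, a contradiction.

*Step 3. Choice of the placement.*

Suppose $M$ has a new edge, and fix a topological order of $M$. Choose a new edge whose earlier end $u$ is as late as possible, and let $v$ be its other end. We claim:

$$\text{if }x\in\{u,v\}\text{ and }x\in\mathrm{An}_{G'}(y),\text{ then an old path leads from }x\text{ to }y.\tag{3}$$

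By the choice of $u$, every directed path of $M$ that starts later than $u$ is old. Since ancestors in $G'$ are ancestors in $M$, this proves (3) for $v$.

For $x=u\ne y$, let $c$ be a child of $u$ in $G'$ with $c\in\mathrm{An}_{G'}(y)$. Then $c$ is later than $u$, so an old path leads from $c$ to $y$. There is also a directed path from $u$ to $c$ in $M$, and all its edges after the first are old. Its first edge is old by Step 2, because $N[u]\cup\{c\}=N[u]$ is of type (T1). Joining the two paths proves (3).

By Lemma 3.3.2, $(G',u,v)$ is a placement, so some $S\in\mathcal S$ covers it. We rule out both ways of doing so.

*Step 4. Condition (a) is impossible.*

Suppose $\{x,x'\}=\{u,v\}$, with $x\in S$ and $x'\in\mathrm{An}_{G'}(s)$ for some $s\in S$. By (3), an old path leads from $x'$ to $s$. But $N[x]\cup\{s\}$ is of type (T1), contradicting Step 2.

*Step 5. Condition (b) is impossible.*

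Let $a\perp b\mid Z$ be as in (b). We construct in $M$ a walk from $u$ to $a$ that is open given $Z$ and starts with an edge out of $u$.

By (3), an old path leads from $u$ to $Z\cup\{a\}$. Stop it at its first vertex $y$ in that set. It has at least one edge, since $u\notin S$. If $y=a$, it is the required walk.

Otherwise $y\in Z$. Let $p$ be the predecessor of $y$ on the path, so that $p\notin Z\cup\{a\}$. In $G'$, go backwards along the path from $p$ to $u$, and continue along an open walk from $u$ to $a$, which exists by (b). The result is open, so $p\not\perp a\mid Z$ in $G$.

Since $p\in N[S]$, the set $(S\setminus\{b\})\cup\{p\}$ is of type (T2). Hence $M$ also has an open walk $\omega$ from $p$ to $a$. Then

$$u\to\cdots\to p\to y\leftarrow p,\quad\text{followed by }\omega,$$

is open in $M$. Indeed, the displayed collider $y$ lies in $Z$, and the other displayed vertices are non-colliders outside $Z$. This is the required walk.

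In the same way, $M$ has an open walk from $v$ to $b$ that starts with an edge out of $v$. Join the two walks by the new edge between $u$ and $v$. Whatever the marks on that edge, $u$ and $v$ are non-colliders at the junction, and they lie outside $Z$. So $a\not\perp b\mid Z$ in $M$. This contradicts agreement on $S$.

Thus $M$ has no new edge, and it is equivalent to $G$ by Step 1. The last assertion of the theorem holds because each member of $\mathcal S^+$ lies in some $N[S]$ or $N^2[x]$. ∎

The thickened datasets also determine the joint distribution once they agree with $G$. In a topological order of $G$, each $x$ is independent of its other predecessors given its predecessors in $N(x)$. Every factor of the chain rule is therefore available from a dataset over some $N[x]$.

## 3.4 Soundness and Near-Optimality

There may be exponentially many placements. However, covering depends on $G'$ only through $\mathrm{De}_{G'}(u)$ and $\mathrm{De}_{G'}(v)$. A standard argument shows that these sets are determined by the children of $u$ and $v$.

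**Lemma 3.4.1.** *Let $G'$ be equivalent to $G$. The proper descendants of $u$ in $G'$ are the ends of the walks $u,c,\dots$ with $c\in\mathrm{Ch}_{G'}(u)$ in which any three consecutive vertices form an unshielded non-collider of $G$.*

**Proof.** Equivalent MAGs have the same unshielded non-colliders. An edge into a non-collider forces the next edge out of it, so such a walk is directed in $G'$. Conversely, if $x\to y\to z$ in a MAG and $x,z$ are adjacent, then $x\to z$. So every triple on a shortest directed path is unshielded. ∎

The *type* of a placement is $(u,\mathrm{Ch}_{G'}(u),v,\mathrm{Ch}_{G'}(v))$. By Lemma 3.4.1, whether a set covers a placement depends only on its type.

To list the types we use a result on local background knowledge [17, 18]. Given a MAG and a complete assignment of marks at each of several vertices, one can decide in polynomial time whether some equivalent MAG has those marks. Only the running time below depends on this result.

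```
Algorithm 1: Find Identifying Design
Input:  MAG G, dataset size k
Result: a design that identifies G
1  U ← all types of placements;  𝒮 ← ∅
2  while U is not empty do
3      choose S with |S| ≤ k covering the most types in U
4      add S to 𝒮 and remove the covered types from U
5  return the thickening 𝒮⁺
```

Let $\kappa_k(G)$ be the least number of sets of size at most $k$ that together cover all types.

**Theorem 3.4.2.** *Suppose all Markov blankets of $G$ have size at most $\Delta$, where $\Delta\ge1$, and let $k\ge\Delta+2$. Then*

$$\max\{\kappa_k(G),\,n/k\}\ \le\ \mathrm{opt}_k(G)\ \le\ k^3\kappa_k(G)+\Delta^2n.$$

*Algorithm 1 returns an identifying design with at most $2k^3(1+\Delta+\ln n)\,\mathrm{opt}_k(G)$ sets, each of size at most $k$. For fixed $k$ it runs in polynomial time.*

**Proof.** Theorem 3.3.1(1) gives $\kappa_k\le\mathrm{opt}_k$.

Next, an identifying design must measure every variable $x$. Suppose it does not. If $x$ has a neighbour, then $G_{V\setminus\{x\}}$ together with an isolated $x$ is a non-equivalent MAG that agrees with $G$ on the design. If $x$ is isolated, make it a child of another variable instead. Hence $\mathrm{opt}_k\ge n/k$.

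Let all members of $\mathcal S$ have size at most $k$. Then so do all members of $\mathcal S^+$. There are at most $\Delta^2n+k^2|\mathcal S|$ sets of type (T1), and at most $k^2(\Delta+1)|\mathcal S|$ of type (T2). Therefore

$$|\mathcal S^+|\le k^3|\mathcal S|+\Delta^2n.$$

Theorem 3.3.1(2) now gives the upper bound and the soundness of the algorithm.

There are at most $4^\Delta n^2$ types, and each is covered by its own pair $\{u,v\}$. Greedy set cover uses at most $1+\ln m$ times the optimal number of sets on a universe of $m$ elements [4]. So the loop ends with $|\mathcal S|\le(1+2\Delta+2\ln n)\kappa_k$. Since $\Delta^2n\le k^3\mathrm{opt}_k$, the stated ratio follows.

There are $O(n^k)$ candidate sets. For each, covering is checked using Lemma 3.4.1 and a number of m-separation computations that depends only on $k$. ∎

# 4 Results

We now evaluate the optimum. A *district* is a connected component of the bi-directed edges, and its *family* is the district together with its parents. A MAG has *width* at most $d$ if every family has at most $d+1$ vertices. For a DAG, the width is the maximum in-degree.

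Families are cliques of the augmented graph, so the width never exceeds the largest blanket size. A sink together with its blanket is exactly its family.

## 4.1 Terminal Variables

**Definition 4.1.1.** A vertex $x$ of a MAG is *terminal* if every non-adjacent pair of other vertices is m-separated by a set that omits $x$.

This depends only on the m-separations. By (1), every sink is terminal. We write $t$ for the number of terminals of $G$.

We need Lemma 1 of Zhang and Spirtes [21]. Changing an edge $x\to c$ of a MAG to $x\leftrightarrow c$ gives an equivalent MAG provided that:

1. there is no other directed path from $x$ to $c$;
2. every parent of $x$ is a parent of $c$, and every spouse of $x$ is a parent or spouse of $c$;
3. no discriminating path for $x$ ends with $x,c$.

Here a spouse is a neighbour along a bi-directed edge. A path $y,\dots,x,c$ with at least three edges is *discriminating* for $x$ if $y,c$ are non-adjacent and every vertex between $y$ and $x$ is a collider and a parent of $c$.

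**Lemma 4.1.2.** *A MAG of width at most $d$ is equivalent to a MAG of width at most $d$ in which every terminal is a sink. In particular, every terminal has a blanket of size at most $d$.*

**Proof.** Let $x$ be a terminal with children, and let $c$ be its first child in a topological order. Condition 1 holds.

Consider a path $y,w_j,\dots,w_0=x$, with $j\ge0$, whose first edge points into $w_j$ and whose other edges are bi-directed. Suppose every $w_i$ is a parent of $c$. We claim that $y$ is a parent or spouse of $c$.

First, $c\notin\mathrm{An}(y)$, since otherwise $w_j\in\mathrm{An}(y)$, contrary to the arrowhead at $w_j$. Next, $y,x,c$ is a path in the augmented graph of every ancestral set containing $y$ and $c$. So every set separating $y$ from $c$ contains $x$. As $x$ is terminal, $y$ and $c$ must be adjacent, and the claim follows.

The case $j=0$ gives condition 2. On a discriminating path ending with $w_1,x,c$, condition 1 forces $w_1\leftrightarrow x$. The claim would then make the endpoints adjacent, so condition 3 holds. We may therefore change $x\to c$ to $x\leftrightarrow c$.

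Suppose this merges two different districts. By the claim and induction along bi-directed paths, every vertex in the old district of $x$ was a parent of $c$. By the claim again, every parent of that district belonged to the family of $c$. So the merged family is the old family of $c$, and the width does not grow.

Each change removes a directed edge, so repeating it eventually makes all terminals sinks. ∎

The terminals are thus exactly the variables that are childless in some equivalent MAG.

**Proposition 4.1.3.** *An identifying design measures every two non-adjacent terminals together. If $G$ has width at most $d$ and $k\ge2$, then $\mathrm{opt}_k(G)\ge t(t-1-d)/(k(k-1))$.*

**Proof.** Take $G'$ from Lemma 4.1.2. A set $S$ that covers $(G',u,v)$ has $u,v\in\mathrm{An}_{G'}(S)$. For sinks this means $u,v\in S$. There are at least $t(t-1-d)/2$ non-adjacent pairs of terminals, and each set contains at most $k(k-1)/2$ of them. ∎

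## 4.2 Structures of Bounded Treewidth

**Theorem 4.2.1.** *Fix $\Delta\ge1$, $w$ and $k\ge\max\{\Delta+2,\,4w+6\}$. Every MAG whose augmented graph has degree at most $\Delta$ and treewidth at most $w$ satisfies $\mathrm{opt}_k(G)=\Theta(n+t^2)$.*

**Proof.** The lower bound follows from Theorem 3.4.2 and Proposition 4.1.3. For the upper bound it suffices to show $\kappa_k=O(n+t^2)$.

Take a rooted binary tree decomposition of $G^a$ with bags of size at most $w+1$. For each terminal, mark a node whose bag contains it. Close the marked nodes under lowest common ancestors. There are then fewer than $2t$ marked nodes. The unmarked nodes form $O(t)$ subtrees, each adjacent to at most two marked nodes.

Call these subtrees, and the single marked nodes, *regions*. For a marked node $R$, let $\partial R$ be its bag. For any other region, let $\partial R$ be the union of the adjacent marked bags. Assign each variable $x$ to a region $R(x)$ that has a bag containing $x$.

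Every path in $G^a$ from $x$ to a terminal, or to a variable assigned to another region, meets $\partial R(x)$. In any equivalent $G'$, the vertex $x$ has a directed path to a sink, which is terminal. Hence $x\in\mathrm{An}_{G'}(\partial R(x))$.

Use the $n$ sets $\{x\}\cup\partial R(x)$. For each two regions $R,R'$, put $Z=\partial R\cup\partial R'$, and also use all sets $Z\cup\{a,b\}$ with $a,b\in N[Z]$. This gives $n+O(t^2)$ sets of size at most $4w+6$.

Consider a placement $(G',u,v)$. If $R(u)=R(v)$, then $\{u\}\cup\partial R(u)$ covers it by (a). Otherwise let $Z=\partial R(u)\cup\partial R(v)$. If $u$ or $v$ lies in $N[Z]$, one of our sets again covers it by (a).

In the remaining case, follow directed paths from $u$ and from $v$ to their first vertices in $Z$. Let $a$ and $b$ be the preceding vertices. They lie in different components of $G^a-Z$, because $u$ and $v$ do. So $a\perp b\mid Z$, and $Z\cup\{a,b\}$ covers the placement by (b). ∎

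## 4.3 Scaling Up to Structures with Hubs

A variable with many children has a large blanket, so thickening can be expensive even at in-degree two. For such graphs we give a different construction, which adds one variable at a time. It is optimal in the worst case. We do not claim that it is near-optimal for each graph.

**Lemma 4.3.1.** *Let $a,b$ be non-adjacent in a MAG, and suppose that every set separating them contains $x$. Then $a$, $b$ and some separating set lie in $\mathrm{Mb}(x)\cup\{x\}$.*

**Proof.** Both $\mathrm{Sep}(a,b)$ and $\mathrm{Sep}(b,a)$ contain $x$, so $a,b\in\mathrm{Mb}(x)$. We may assume $b\notin\mathrm{An}(a)$. Then $b$ is a sink of the subgraph on $\mathrm{An}(\{a,b\})$, and $\mathrm{Sep}(b,a)\cup\{b\}$ is its family there. This is a clique of the augmented graph that contains $x$. ∎

**Lemma 4.3.2.** *Let $W=W'\cup\{x\}$ with $x\notin W'$, and let $B$ be the blanket of $x$ in $G_W$. Let $R\subseteq W'\setminus B$ contain every terminal of $G_{W'}$ outside $B$ and meet every component of $(G_{W'})^a-B$. Suppose a MAG $M$ agrees with $G$ on $W'$, on $B\cup\{x\}$, and on $B\cup\{x,r\}$ for all $r\in R$. Then it agrees with $G$ on $W$.*

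**Proof.** If $R$ is empty, then $W=B\cup\{x\}$ and we are done. Otherwise $x\perp R\mid B$ in $M$.

Every vertex of $W'$ is an ancestor of a sink of $M_{W'}$. Such a sink is terminal in $G_{W'}$, so it lies in $R\cup B$. The ancestors of $\{x\}\cup R\cup B$ in $M_W$ are therefore all of $W$. By Proposition 2.2.1, $B$ separates $x$ from $R$ in $(M_W)^a$.

Every edge of $(M_{W'})^a=(G_{W'})^a$ either belongs to $(M_W)^a$ or has both ends adjacent to $x$ there. Otherwise the rest of $W'$ would m-separate its ends. Every vertex of $W'\setminus B$ is thus connected to $R$ in $(M_W)^a-B$, so it cannot be a neighbour of $x$. Hence the blanket of $x$ in $M_W$ lies in $B$.

Take a pair that is non-adjacent in one of $M_W$ and $G_W$. We find a common separating set.

- For a pair $x,y$ with $y\notin B$, use $B$.
- For a pair $x,y$ with $y\in B$, (1) gives a separation within $B\cup\{x\}$.
- For a pair in $W'$ that can be separated without $x$, use agreement on $W'$.
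- For any other pair, Lemma 4.3.1 gives a separation within $B\cup\{x\}$.

Lemma 2.4.1 completes the proof. ∎

To use this lemma cheaply, we need a chain of marginals that all have few terminals.

**Lemma 4.3.3.** *Let $G$ have width at most $d$, where $d\ge2$. Its vertices can be deleted one at a time, each being terminal in the current marginal, so that every marginal has at most $t+(d-1)\log_d n+2d$ terminals. Each vertex has a blanket of size at most $d$ when it is deleted.*

**Proof.** By Lemma 4.1.2, assume that all terminals of $G$ are sinks. Deleting a terminal $x$ has three properties.

1. It creates no adjacency, so the new marginal is an induced subgraph and still has width at most $d$. The bound on blankets follows from Lemma 4.1.2.
2. Every new terminal lies in $\mathrm{Mb}(x)$. Indeed, by Lemma 4.3.1, a non-terminal outside $\mathrm{Mb}(x)$ has a witnessing pair and a separating set that avoid $x$.
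3. If $x$ is not a sink, the sinks are unchanged, because marginals preserve ancestry. Moreover, $\mathrm{Mb}(x)$ is then a clique of the new augmented graph. This follows from Proposition 2.2.1(3), since $x$ is an ancestor of a remaining vertex.

We work in rounds, each starting when all terminals are sinks. A round deletes one sink, and then deletes non-sink terminals until none remain.

*Non-sink terminals.* Let $Q$ be the blanket of the deleted sink, and put $K=\varnothing$. At each later step of the round, choose a non-sink terminal $y$, from $K$ if possible. Replace $K$ by $\mathrm{Mb}(y)$ and delete $y$.

We claim that all non-sink terminals always lie in $Q\cup K$. This holds initially by property 2. By property 3, $K$ is always a clique. So if $y\in K$, the new $K$ contains the rest of the old one. If $y\notin K$, the old $K$ held no non-sink terminal. In both cases property 2 preserves the claim. There are thus at most $2d$ non-sink terminals.

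*Sinks.* Keep the sinks on a stack $m_1,\dots,m_r$, and define

$$U_j=\mathrm{An}_G(m_j)\setminus\mathrm{An}_G(\{m_1,\dots,m_{j-1}\}).$$

Each round deletes the top sink $m_r$. The new sinks are among its at most $d$ parents. Push them one at a time, always choosing one whose set $U_j$ would be largest. Their sets are disjoint subsets of the old $U_r$, with non-increasing sizes. So the $i$-th new sink, at position $r+i-1$, has a set of size at most $|U_r|/i$.

By convexity, $i\ge d^{(i-1)/(d-1)}$ for $1\le i\le d$. The inequality

$$|U_j|\le n\,d^{(t-j)/(d-1)}$$

is therefore preserved. It holds initially because $j\le t$. Since $m_r\in U_r$, we get $r\le t+(d-1)\log_d n$. ∎

**Theorem 4.3.4.** *Let $d\ge2$.*

1. *Every MAG of width at most $d$ is identified by at most $n\,(t+(d-1)\log_d n+3d)$ sets of size at most $d+2$.*
2. *For fixed $d$ and $k\ge d+2$, the maximum of $\mathrm{opt}_k$ over MAGs with $n$ vertices, $t$ terminals and width at most $d$ is $\Theta(n(t+\log n))$, uniformly for $1\le t\le n$.*

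**Proof of 1.** Reverse the order of Lemma 4.3.3 and apply Lemma 4.3.2 at each step. Let $R$ consist of the terminals of $G_{W'}$ outside $B$, together with one vertex from each component of $(G_{W'})^a-B$ that has no terminal.

The topologically last vertex of such a component has a child, which must lie in $B$. The parents of any vertex form a clique of the augmented graph. So there are at most $|B|\le d$ such components, and $|R|\le t+(d-1)\log_d n+3d$. The step needs $\max\{1,|R|\}$ sets, each of size at most $d+2$.

**Proof of 2.** Only the lower bound remains, and we may take $n$ large. If $t>n/(6k)$, take a directed path together with $t-2$ isolated vertices. Proposition 4.1.3 gives $\Omega(n^2)$.

Otherwise let $h\ge1$ be maximal with $3kt2^h\le n$. Put $m=t2^h$, so that $m>n/(6k)$, and put $q=k-1$. Build a DAG as follows.

- Take sources $z_1,\dots,z_q$.
- For each $i\le m$, take a block $\Gamma_i$. It contains a source $v_i$ and vertices $c_{i1},\dots,c_{iq}$, where $c_{is}$ has parents $v_i$ and $z_s$. It also contains a binary tree with leaves $c_{i1},\dots,c_{iq}$, directed towards its root $\ell_i$.
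- Make $\ell_1,\dots,\ell_m$ the leaves of $t$ complete binary trees of height $h$, directed towards their roots.

This uses at most $3km\le n$ vertices. Extend one of the $t$ roots by a directed path to reach exactly $n$. The DAG has in-degree two and no triangles. Every non-sink is the middle of an unshielded non-collider, so the terminals are exactly the $t$ sinks.

Suppose a set $S$ with $|S|\le k$ detects the added edge $v_i\leftrightarrow v_j$ through a statement $a\perp b\mid Z$. Put $A=\mathrm{An}(Z\cup\{a,b\})$. Then $v_i,v_j\in A$, and the only change to $(G[A])^a$ is an edge between them.

If both $\ell_i$ and $\ell_j$ were in $A$, then $v_i$ and $v_j$ would already have the $k-1$ common neighbours $z_1,\dots,z_q$ in that graph. Since $|Z|\le k-2$, the added edge would make no difference. So, after exchanging $i$ and $j$ if necessary, $\ell_i\notin A$. It follows that $S$ contains a vertex $y\in\Gamma_i$, and a vertex $y'$ that descends from $v_j$ but not from $v_i$.

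A *split* is a pair $\{L,L'\}$ of index sets. These are either the leaves of two sibling subtrees in one of the $t$ trees, or the leaves of two different trees. Any two indices are divided by exactly one split, and $|L|=|L'|$. Let $\sigma$ be the split dividing $i$ from $j$. In the situation above, say that $S$ *serves* $(i,\sigma)$.

The indices $j'$ with $v_{j'}\in\mathrm{An}(y')$ are the leaves of a subtree that omits $i$. So the ordered pair $(y,y')$ determines $(i,\sigma)$. Each set therefore serves at most $k(k-1)$ pairs.

An identifying design detects $v_i\leftrightarrow v_j$ for all $i\in L$ and $j\in L'$. So, for each split $\sigma=\{L,L'\}$, it serves $(i,\sigma)$ for all $i\in L$ or for all $i\in L'$. Summing over the splits, it serves at least

$$t\,h\,2^{h-1}+\binom t2 2^h=\frac m2\,(h+t-1)$$

pairs. Finally, $h+t-1\ge\max\{t,\log_2m\}$, because $h\ge1$ and $t-1\ge\log_2t$. The design thus has $\Omega(n(t+\log n))$ sets. ∎

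## 4.4 Conclusions and Future Work

Up to a local enlargement of the studies, verifying a causal structure amounts to excluding one hidden confounder at a time. For bounded blankets and bounded study size, this determines the cost of verification for every structure up to a constant factor, and it gives an efficient near-optimal design. For bounded width, the worst-case cost is $\Theta(n(t+\log n))$. When $t=o(n)$, almost all pairs of variables then need never be measured together.

Three questions remain. We do not know whether the logarithmic factor in Theorem 3.4.2 is necessary for efficient algorithms. We have no guarantee for individual graphs with unbounded blankets. Finally, our proofs use an independence oracle. A dependence carried along a long path may be weak, so a finite-sample theory must weigh the number of studies against their sample sizes.

# Bibliography

[1] S. Akbari, E. Mokhtarian, A. Ghassami, and N. Kiyavash. Recursive causal structure learning in the presence of latent variables and selection bias. In *NeurIPS*, 2021.

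[2] D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

[3] D. Danks. Learning the causal structure of overlapping variable sets. In *Discovery Science*, pages 178–191, 2002.

[4] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 9:256–278, 1974.

[5] S. Kannan, C. Mathieu, and H. Zhou. Graph reconstruction and verification. *ACM Transactions on Algorithms*, 14(4), 2018.

[6] M. Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. In *NeurIPS*, 2023.

[7] J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840, 2002.

[8] C. Mayo-Wilson. The limits of piecemeal causal inference. *British Journal for the Philosophy of Science*, 65(2):213–249, 2014.

[9] T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30(1):145–157, 2003.

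[10] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30(4):962–1030, 2002.

[11] D. Schkoda, P. M. Faller, P. Blöbaum, and D. Janzing. Cross-validating causal discovery via Leave-One-Variable-Out. arXiv:2411.05625, 2024.

[12] R. Sethi and J. D. Ullman. The generation of optimal code for arithmetic expressions. *Journal of the ACM*, 17(4):715–728, 1970.

[13] A. Shah, A. DePavia, N. Hudson, I. Foster, and R. Stevens. Causal discovery over high-dimensional structured hypothesis spaces with causal graph partitioning. arXiv:2406.06348, 2024.

[14] R. E. Tillman, D. Danks, and C. Glymour. Integrating locally learned causal structures with overlapping variables. In *NIPS*, 2008.

[15] S. Triantafillou. *Learning Causal Structure from Overlapping Variable Sets*. MSc thesis, University of Crete, 2010.

[16] S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, 16:2147–2205, 2015.

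[17] T.-Z. Wang, W.-B. Du, and Z.-H. Zhou. An efficient maximal ancestral graph listing algorithm. In *ICML*, 2024.

[18] T.-Z. Wang, T. Qin, and Z.-H. Zhou. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 322:103964, 2023.

[19] X. Xie, Z. Geng, and Q. Zhao. Decomposition of structural learning about directed acyclic graphs. *Artificial Intelligence*, 170:422–439, 2006.

[20] Jiaqi Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759, 2024.

[21] Jiji Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*, 2005.
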